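# What Pseudo-Labels Can Teach: A Minimax Theory of Black-Box Self-Training and the Optimality of the 1-Laplacian Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid semi-supervised methods alternate between inferring pseudo-labels and fitting a network to them. We determine what this loop can achieve, whatever rule produces the pseudo-labels. In our model the unlabelled data are independent pairs of views and an initial teacher is given. The true classifier lies in a class of size at most $2^d$, which is accessed only by exact minimisation of per-view losses. Firstly, we find the exact minimax error for every family of problems satisfying two closure conditions. A scheme whose number of labels does not depend on $d$ attains it to any fixed accuracy, and beating it needs $\Omega(d)$ labels or $2^{\Omega(d)}$ training work. Secondly, given only a bound on how often two views differ in class, the graph 1-Laplacian energy yields the largest possible guaranteed reduction of the Brier risk. Thirdly, for two balanced classes with conductance $\phi$ and cut $\epsilon\ll\phi$, confirmation bias has a sharp threshold. If the teacher's margin is at most $\epsilon/\phi$, no efficient scheme with few labels improves on it in the worst case. Just above that value, the 1-Laplacian reaches error $3\epsilon/\phi$ without labels, and the optimal error is asymptotic to $\epsilon/(4\phi\ln 2)$ as $\phi$ and $\epsilon/\phi$ tend to zero.

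**Index Terms.** Semi-supervised learning, pseudo-labelling, graph 1-Laplacian, confirmation bias, oracle complexity.

## 1 Introduction

Labels are costly, and a common remedy is to train a network on labels produced by the method itself [2]. The danger is confirmation bias, in which the network learns its own mistakes [3]. Hybrid methods try to avoid this by computing the pseudo-labels from a graph energy. Most use the quadratic energy of [4], as in [5]. Aviles-Rivero et al. [1] replaced it with the normalised 1-Laplacian energy and observed better accuracy.

Their analysis concerns the optimisation scheme on a fixed graph, so the questions behind their design remain open. Is some energy the best one for pseudo-labelling? When does the alternation correct errors, and when is confirmation bias unavoidable?

We answer these questions by treating network training as a black box. Between two trainings, a scheme may do any computation it likes.

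**Contributions.** All results are in the model of Section 3.

- We call a predictor a *trap* if it stays calibrated after its value on a second view, and the teacher's values, are revealed. Traps are the only obstruction to pseudo-labelling: on every closed family of problems, the minimax error equals the error of the worst trap (Theorem 1).
- We show that the 1-Laplacian energy decides which predictors can be traps. Given only a bound on the cut, it therefore yields the best guaranteed gain in Brier risk, for any number of classes (Theorem 2).
- For expanding clusters and a teacher with accuracy at least $(1+\gamma)/2$ on each, we give a label-free scheme with polynomial work. Its error bound is optimal within a factor $(1+\gamma)/(1-\gamma)$ wherever improvement on the teacher is possible (Theorem 3). For two balanced classes we find the sharp threshold and the asymptotically exact error (Theorem 4).

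## 2 Related Work

**Energy Models on a Given Graph.** Total variation denoising goes back to [14], and its simplex-valued form is the relaxation of [24]. Andersen and Lang [13] showed that flow computations improve a set correlated with a sparse cut. Quadratic energies can fail on ladder-like graphs [15]. Oberman [10] recently proved fast transductive rates on augmentation graphs. These works use an explicit graph. Here the population graph may be infinite, and its sample may consist of disjoint edges.

**Theory of Self-Training.** Wei et al. [6] and Cai et al. [7] proved that, under expansion, global minimisers of consistency-regularised objectives correct a teacher. Lang et al. [8] bound a student's error through its fit and robustness, and HaoChen et al. [9] analyse a spectral objective. These results do not say whether repeated supervised training finds such a predictor. Iterative guarantees are known for learners that are never confidently wrong [11], and for linear classifiers on mixture models [12].

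**Borrowed Techniques and Comparison to this Work.** Proposition 2 is a standard Frank–Wolfe argument [16]. Reductions of pairwise penalties to classification appear in [17], [18]. The use of projection to guarantee improvement is taken from [19], and the coarea estimate in Theorem 3 is in the spirit of [13]. The potential argument in Proposition 3 follows multicalibration [20] and agreement protocols [21]. Proposition 4 uses the leave-one-out argument for sampled convex programs [23]. Lower bounds against optimisation oracles are known in online learning [22].

To our knowledge, the characterisation by traps, the lower bound for all pseudo-labelling rules, and the sharp constants are new.

## 3 Preliminaries

**Problem Statement.** Identify the $L$ classes with the vertices of the simplex $\Delta\subset\mathbb R^L$. A *problem* consists of:

- a standard Borel space $\mathcal X$ of views;
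- a symmetric law $P$ of a pair $(x,x')$, such as two augmentations of one image;
- a true labelling $y$;
- a teacher $g:\mathcal X\to\Delta$.

Inside expectations we write $u=u(x)$ and $u'=u(x')$. For $u:\mathcal X\to\Delta$, put
$$\operatorname{err}(u)=\tfrac12\mathbb E\|u-y\|_1,\qquad R(u)=\mathbb E\|u-y\|_2^2,\qquad J(u)=\tfrac12\mathbb E\|u-u'\|_1 .$$
These are the error of a label drawn from $u$, the Brier risk, and the 1-Laplacian energy. In particular $J(y)=P(y\neq y')$ is the cut. On a finite graph, $J$ is proportional to the energy of [1], summed over classes, after rescaling $u$ by the degrees. We write $\|\cdot\|$ for the norm of $L^2(P;\mathbb R^L)$.

**Pseudo-Labelling Schemes.** Let $\mathcal F$ be a class of at most $2^d$ classifiers, $d\ge1$, that contains $y$. Let $K$ be its convex hull. A *scheme* is a randomised algorithm with unlimited computation. It may draw independent pairs, request labels of drawn views, and call a learner.

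A call lists drawn views $x_1,\dots,x_n$ and convex differentiable losses $\ell_i$. The learner returns a minimiser of
$$\sum_i\ell_i(h(x_i))\quad\text{over }h\in K,\tag{1}$$
as a mixture of members of $\mathcal F$.

The scheme can evaluate the teacher and every returned member, and has no other access to the views or to $\mathcal F$. Its output at a new view is a function of these values. Its *work* $W$ is a bound on the total number of views in all calls.

Our positive results use only linear losses, so they need only weighted classification over $\mathcal F$. They hold however the learner breaks ties.

**Traps.** A predictor $u$ is a *trap* if
$$\mathbb E[\,y\mid g,u,g',u'\,]=u .\tag{2}$$
For any $u$, put $e(u)=\mathbb E[1-\max_lu_l]$. For a trap this is the error of its most probable class.

**Proposition 1.** *Every trap satisfies $J(u)\le J(y)$. Conversely, given $(\mathcal X,P,g)$ and any $u$, labels can be attached to the views so that $\mathbb E[y\mid x,x']=u$ and $J(y)=J(u)$.*

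*Proof.* By (2) and symmetry, $u-u'$ is a conditional expectation of $y-y'$. Jensen's inequality gives the first claim.

For the second, draw $(y,y')$ given $(x,x')$ by putting mass $\min(u_l,u'_l)$ on $(l,l)$ and coupling the remainders independently. This law is symmetric and has marginals $u,u'$. It gives $y\ne y'$ with probability $\frac12\|u-u'\|_1$. Take $(x,y)$ as the new view. ∎

We call this the *canonical labelling* of $u$. It makes $u$ a trap.

## 4 The Limits of Pseudo-Labelling and the 1-Laplacian Graph Energy

*Core Idea.* If a second view says something about the label that the predictor has missed, training transfers that information to the network. If it says nothing, the truth can be hidden among decoys that match it on single views. The truth stands out only through its consistency on pairs, and a loss of the form (1) cannot exploit this.

### 4.1 Convergence Analysis

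**Proposition 2.** *For each pair $(x,x')$, let $\Phi:\Delta^2\to\mathbb R$ be convex, $M$-Lipschitz in the Euclidean norm, and known to the scheme. Let $0<\delta\le M$. Using $O(M^2/\delta^2)$ calls, each on $O(M^2d/\delta^2)$ pairs, a scheme finds $u\in K$ minimising $\mathbb E\,\Phi(u,u')$ over $K$ up to expected error $\delta$.*

*Proof.* Let $\Phi_\rho$ be the Moreau envelope with $\rho=\delta/M^2$. On $\Delta^2$ it is convex, $\rho^{-1}$-smooth and within $\delta/2$ of $\Phi$. Its gradient there has norm at most $2M$.

At step $t\ge0$, draw $n$ fresh pairs. Call the learner with the linear losses given by $\nabla\Phi_\rho(u_t,u_t')$. By Hoeffding's inequality and a union bound over $\mathcal F$, the answer $f_t$ minimises the corresponding population loss over $K$ up to expected error $\alpha=O(M\sqrt{d/n})$.

Put $u_{t+1}=u_t+\eta_t(f_t-u_t)$ with $\eta_t=2/(t+2)$. The expected suboptimality $h_t$ for $\Phi_\rho$ satisfies
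$$h_{t+1}\le(1-\eta_t)h_t+\eta_t\alpha+2\eta_t^2/\rho .$$
Induction gives $h_T\le\alpha+8/(\rho(T+2))$ for $T\ge1$. ∎

Fix a finite $\eta$-net of $\Delta$, and let $\hat g$ be the teacher rounded to it.

**Proposition 3.** *There is a scheme using $C$ labels, $C$ calls and $Cd$ pairs, where $C=C(\eta,L)$, whose output $u$ satisfies*
$$\mathbb E\|\psi-u\|^2=O(\eta),\qquad \psi=\mathbb E[\,y\mid\hat g,u,\hat g',u'\,].$$

*Proof.* Start from $u_0=\hat g$. Given a net-valued $u_t$, the corresponding $\psi_t$ is a table whose number of cells depends only on $\eta$ and $L$. Cell averages of fresh labelled pairs give $\hat\psi_t$ with $\mathbb E\|\hat\psi_t-\psi_t\|^2\le\eta^2$.

Use $\hat\psi_t$ as the pseudo-label of the first view. That is, apply Proposition 2 to $\Phi(a,a')=\|a-\hat\psi_t\|_2^2$ with accuracy $\eta^2$. Round the result to the net to obtain $u_{t+1}$.

The exact minimiser is the projection of $\hat\psi_t$ onto $K$. Since $y\in K$, this projection is no further from $y$ than $\hat\psi_t$ is. By strong convexity, $u_{t+1}$ is within $2\eta$ of it in root mean square. Hence
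$$\mathbb E R(u_{t+1})\le\mathbb E\|\psi_t-y\|^2+O(\eta)=\mathbb E R(u_t)-\mathbb E\|\psi_t-u_t\|^2+O(\eta).$$
Sum over $\lceil1/\eta\rceil$ stages and output a uniformly random iterate. ∎

### 4.2 Traps Cannot Be Escaped

A *noisy copy* of a problem adds a finite-valued coordinate to each view. The coordinate is drawn from a kernel depending on that view, independently for the two views of a pair. The labels and the teacher are unchanged.

**Proposition 4.** *Let $c$ be a function of the view that determines $g$ and $u$, and suppose $\mathbb E[y\mid c,c']=u$. For every $d$ there are a noisy copy, a class $\mathcal F\ni y$ of size at most $2^d$, and a tie-breaking rule with the following property. Every scheme with $m$ labels and work $W$, even one that sees $c$, outputs $\hat u$ with*
$$\mathbb E\operatorname{err}(\hat u)\ge e(u)-\zeta,\qquad \mathbb ER(\hat u)\ge R(u)-\zeta,$$
*where*
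$$\zeta=2L^{m+1/2}\,W^{3/2}\,2^{-d/2}.\tag{3}$$

*Proof.* Let $N=2^d-1$. Attach to each view $N$ independent labels drawn from $u(x)$, and let the *decoy* $f_j$ read the $j$-th of them. Take the ordered list $\mathcal F=(f_1,\dots,f_N,y)$.

By Carathéodory's theorem, a call on $n$ views has a minimiser that mixes at most $nL$ members. Among index sets $S$ of at most that size which carry a minimiser, the learner chooses the one with least $\sum_{j\in S}2^j$. It chooses the weights by a fixed rule, from the losses and the values of those members. Indices are not revealed.

This rule applies to any ordered list and has two properties. Deleting an unused member does not change the answer. Appending a member does not change it either, unless the minimum strictly decreases.

*Step 1: a run without the truth.* Fix a string of $m$ labels. The *rehearsal* is the run in which label requests are answered from this string and the learner has only the decoys.

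Draw all pairs in advance. Let $\mathcal G$ be generated by the values of $c$ and of the decoys on them, and by the scheme's coins. The rehearsal is $\mathcal G$-measurable.

Call $f$ *useful* for a call with answer $h$ if
$$\sum_i\langle\nabla\ell_i(h(x_i)),\,f(x_i)-h(x_i)\rangle<0.\tag{4}$$
By convexity, this holds exactly when adding $f$ strictly decreases the minimum.

*Step 2: a fresh decoy is rarely useful.* Run the rehearsal with $N+1$ decoys. At most $WL$ of them are ever used. If $f_j$ is unused, the rehearsal without it is identical, and $f_j$ is useful for none of its calls.

For each $j$, the rehearsal without $f_j$, together with $f_j$, has the law of the original rehearsal together with a fresh decoy. Averaging over $j$, a fresh decoy is useful for some call with probability at most $WL2^{-d}$.

*Step 3: the truth is rarely useful.* Condition on $\mathcal G$ and fix a call. Write (4) as $A+B<\theta$, where $A$ collects the terms in $f$ from first views of pairs and $B$ those from second views.

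Since $\mathbb E[y\mid c,c']=u$, the true labels of the first views are independent with laws $u(x_i)$. By symmetry the same holds for the second views. Thus $A$ has the same law for $y$ as for a fresh decoy, and so does $B$. For the decoy, $A$ and $B$ are also independent.

Let $q$ be the conditional probability that the decoy is useful, and take $\sqrt q<s\le1$. Choose $a$ with $\Pr(A<a)\le s\le\Pr(A\le a)$, and choose $b$ likewise for $B$. If $a+b<\theta$, independence would give $q\ge s^2$. So $a+b\ge\theta$.

Consequently $y$ can be useful only if $A<a$ or $B<b$. This has probability at most $2s$, whatever the dependence between $A$ and $B$. Letting $s$ decrease gives the bound $2\sqrt q$, which is trivial if $q=1$.

There are at most $W$ calls. By Step 2 and Jensen's inequality, $y$ is useful somewhere in the rehearsal with probability at most $2W\sqrt{WL2^{-d}}$.

*Step 4: conclusion.* Take a union bound over the $L^m$ strings. Except with probability $\zeta$, the real run coincides with one of the rehearsals and returns only decoys. Its output at a new view is then a function of $c$ and the decoys. Given these, the label has law $u$. So the output has error at least $e(u)$ and Brier risk at least $R(u)$. Both numbers are at most one, which gives the claim. ∎

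### 4.3 The Minimax Error

Call a nonempty family $\mathcal P$ of $L$-class problems *closed* if it satisfies two conditions.

1. It contains the noisy copies of its members.
2. Let $u_k$ be predictors on members of $\mathcal P$, and suppose the laws of $((g,u_k,y),(g',u_k',y'))$ converge weakly. Then the limit, viewed as a problem on $\Delta\times\Delta\times[L]$, belongs to $\mathcal P$.

Bounds on the cut, on class proportions and on the teacher's accuracy are conditions of this kind. So is expansion of the classes, as shown in Section 5. Define
$$V(\mathcal P)=\sup\{e(u): u\text{ is a trap on a member of }\mathcal P\}.$$

**Theorem 1.** *Let $\mathcal P$ be closed and let $\delta>0$.*

1. *There are $C=C(\mathcal P,\delta)$ and a scheme using $C$ labels, $C$ calls and $Cd$ pairs with expected error at most $V(\mathcal P)+\delta$. This holds for every member of $\mathcal P$ and every admissible $\mathcal F$.*
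2. *For every $d$ there are a member of $\mathcal P$, a class and a learner on which every scheme has expected error at least $V(\mathcal P)-\delta-\zeta$.*

*Proof.* For part 2, apply Proposition 4 with $c=(g,u)$ to a trap with $e(u)\ge V(\mathcal P)-\delta$.

For part 1, let $\rho(u)$ be the supremum of $\mathbb E\langle h(g,u,g',u'),y-u\rangle$ over 1-Lipschitz maps $h$ with values in the unit ball. We claim that there is $\rho_0>0$ such that, on all members of $\mathcal P$,
$$\rho(u)\le\rho_0\ \Longrightarrow\ e(u)\le V(\mathcal P)+\delta/2 .$$

Otherwise, take counterexamples with $\rho(u_k)\to0$. Their laws live on a compact space, so a subsequence converges. The limit belongs to $\mathcal P$. Its $u$-coordinate satisfies (2), because Lipschitz test functions determine conditional expectations. It also has $e(u)\ge V(\mathcal P)+\delta/2$, a contradiction.

Now take $u$ from Proposition 3 and predict its most probable class. The error is at most $e(u)+\|\psi-u\|$, and $\rho(u)\le\|\psi-u\|+2\eta$. For small $\eta$, Markov's inequality finishes the proof. ∎

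### 4.4 The Optimal Energy

Suppose we know only that $J(y)\le\epsilon$, where $0<\epsilon\le1$. Put
$$\Gamma=\min\{\|v-g\|^2:\ v:\mathcal X\to\Delta,\ J(v)\le\epsilon\}.$$

**Theorem 2.**

1. *A scheme with no labels and work polynomial in $L,d,1/\epsilon,1/\delta$ achieves $\mathbb ER(\hat u)\le R(g)-\Gamma+\delta$ whenever $J(y)\le\epsilon$.*
2. *For every $(\mathcal X,P,g)$ and $d$, there is a problem with $J(y)\le\epsilon$, the same law of $(g,g')$ and the same $\Gamma$, together with a class and a learner, on which every scheme has $\mathbb ER(\hat u)\ge R(g)-\Gamma-\zeta$.*

So, with few labels and polynomial work, improvement on a teacher can be guaranteed exactly when $J(g)>\epsilon$.

*Proof.* For $\mu\ge0$, let $u_\mu$ minimise
$$F_\mu(u)=\|u-g\|^2+\mu(J(u)-\epsilon)$$
over $K$. Strong convexity gives
$$F_\mu(u_\mu)+R(u_\mu)\le F_\mu(y)\le R(g).$$

Constant predictors have zero energy, so Lagrange duality applies to the definition of $\Gamma$. Hence for some $\mu\le2/\epsilon$, the minimum of $F_\mu$ over all predictors equals $\Gamma$. For this $\mu$ we have $F_\mu(u_\mu)\ge\Gamma$.

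The value $F_\mu(u_\mu)$ is 1-Lipschitz in $\mu$. Run Proposition 2 on a fine grid in $[0,2/\epsilon]$, estimate the values on fresh pairs, and keep the predictor with the largest value. Strong convexity places each approximate minimiser close to its $u_\mu$. This proves part 1.

For part 2, let $v$ attain $\Gamma$ and use its canonical labelling. Then $R(g)=\Gamma+R(v)$. Apply Proposition 4 with $c=x$.

It remains to check that $\Gamma$ is unchanged. Let $\tilde v$ be a predictor on the enlarged views. The added coordinates of the first view are independent of $x'$ given $x$, so
$$\bar v:=\mathbb E[\tilde v\mid x]=\mathbb E[\tilde v\mid x,x'].$$
Jensen's inequality gives $J(\bar v)\le J(\tilde v)$ and $\|\bar v-g\|\le\|\tilde v-g\|$. ∎

## 5 Results under Expansion

### 5.1 Assumptions

Let $0<\phi\le1/4$ and $0<\gamma<1$. Suppose $\mathcal X$ is partitioned into countably many clusters, with $y$ constant on each. We assume:

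- **(A1)** $J(y)\le\epsilon$.
- **(A2)** On each cluster, the mean probability that $g$ gives to the true class is at least $(1+\gamma)/2$. We call $\gamma$ the *margin*.
- **(A3)** For each cluster $C$ and each measurable $s:\mathcal X\to[0,1]$,
$$\mathbb E[s(1-s');\,x,x'\in C]\ \ge\ \phi\min\{\mathbb E[s;\,x\in C],\ \mathbb E[1-s;\,x\in C]\}.$$

For indicators, (A3) says that each cluster has conductance at least $\phi$. It passes to noisy copies, by averaging $s$ over the added coordinate. When the clusters are the classes, it also passes to weak limits: first for continuous $s$, then by density in $L^1$.

**Proposition 5.** *Let $C$ be finite, with masses $p_i$, and suppose $P(x=x'=i)\ge p_i/2$ for all $i\in C$. If (A3) holds on $C$ for indicators, it holds for all $s$.*

*Proof.* Put each $i$ in a random set independently with probability $s_i$, and let $\nu=\sum_ip_is_i(1-s_i)$. The left side of (A3) exceeds the expected boundary of this set by at least $\nu/2$. The mass of the set differs from its mean by at most $2\nu$ in expectation. Finally, $2\phi\nu\le\nu/2$. ∎

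**A Two-Level Trap.** Let $c\in\{0,1\}$ be uniform, with $c'\ne c$ with probability $\phi$. The teacher predicts class $c$, and $u$ gives that class probability $(1+\gamma)/2$.

Under the canonical labelling, $J(y)=\phi\gamma$ and $e(u)=(1-\gamma)/2$. Each class has two states, of masses $(1\pm\gamma)/4$, joined by an edge of weight $\phi(1-\gamma)/4$. By Proposition 5, (A2) and (A3) hold with the classes as clusters.

### 5.2 Any Number of Classes

**Theorem 3.**

1. *Assume (A1), (A2), and (A3) for indicators. A scheme with no labels and $O(L/(\phi\gamma\delta)^2)$ calls, each on $O(Ld/(\phi\gamma\delta)^2)$ pairs, has expected error at most*
$$\frac{1+\gamma}{2}\cdot\frac{\epsilon}{\phi\gamma}+\delta .$$
2. *For some problem satisfying (A1)–(A3), with a suitable class and learner, every scheme has expected error at least*
$$\frac{1-\gamma}{2}\min\Big\{1,\frac{\epsilon}{\phi\gamma}\Big\}-\zeta .$$

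*Proof.* Apply Proposition 2 to
$$F(u)=J(u)-\lambda\,\mathbb E\langle g,u\rangle,\qquad\lambda=\frac{2\phi}{1+\gamma}.\tag{5}$$
Let $\bar u(x)$ be the vector of coordinatewise medians of $u$ on the cluster of $x$. Integrating (A3) over the level sets of each coordinate gives
$$J(u)\ge\phi\,\mathbb E\|u-\bar u\|_1 .$$

The coordinates of $y-u$ sum to zero, so we may replace $g$ by $g-\frac12\mathbf 1$ in $\langle g,y-u\rangle$. The cluster mean of this vector is at least $\gamma/2$ in the true coordinate and at most $-\gamma/2$ in the others. The coordinates of $y-\bar u$ have the same signs. Therefore
$$\mathbb E\langle g,y-u\rangle\ge\tfrac\gamma2\,\mathbb E\|y-\bar u\|_1-\tfrac12\,\mathbb E\|u-\bar u\|_1 .$$
Since $\phi-\lambda/2=\lambda\gamma/2$, the two estimates give
$$F(u)-F(y)\ge\lambda\gamma\operatorname{err}(u)-\epsilon .$$
As $y\in K$, part 1 follows.

For part 2, give the two-level trap total mass $\min\{1,\epsilon/(\phi\gamma)\}$. Put the remaining mass on one self-paired view where the teacher is correct, and apply Proposition 4. ∎

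### 5.3 The Sharp Threshold

Let $\mathcal E$ be the family of two-class problems satisfying (A1)–(A3) in which each class is a single cluster of mass $1/2$. By Section 5.1, $\mathcal E$ is closed.

**Theorem 4.** *Let $\gamma\le1/2$ and $0<\kappa=\epsilon/\phi\le1/100$.*

1. *If $\gamma\le\kappa$, then $V(\mathcal E)=(1-\gamma)/2$, which is the error already guaranteed by the teacher.*
2. *If $\gamma\ge\kappa+10\kappa^2$, three minimisations of (5) give expected error at most $3\kappa$. They use no labels and have work polynomial in $d$ and $1/\epsilon$.*
3. *In the regime of part 2, for an absolute constant $C$,*
$$(1-C\sqrt\phi)\,\frac{\kappa}{4\ln2}\ \le\ V(\mathcal E)\ \le\ \Big(1+\frac{C}{\ln(1/\kappa)}\Big)\frac{\kappa}{4\ln2}.$$

*Proof.* Identify a predictor with its probability of class 1.

*Part 1.* The two-level trap gives the lower bound. A trap equals the conditional law of $y$ given $(g,u)$, so its most probable class does at least as well as the teacher.

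*Part 2.* For any $u$, the recentred teacher $\frac12+\frac12(u-\mathbb Eu)$ has margin $\frac12-\operatorname{err}(u)$ on both classes. By Theorem 3, one exact minimisation followed by recentring turns margin $\gamma$ into margin at least
$$\tfrac12(1-\kappa-\kappa/\gamma).$$

Margin $\kappa+10\kappa^2$ therefore becomes at least $4\kappa$, and margin $3\kappa$ becomes at least $0.3$. From margin $1/4$, a third minimisation gives error at most $2.5\kappa$.

Each stage leaves slack of order at least $\kappa$. By Markov's inequality, inverse-polynomial accuracy in the minimisations and in the estimates of $\mathbb Eu$ gives expected error at most $3\kappa$.

*Part 3, upper bound.* Let $u$ be a trap. Part 2 and Proposition 4, with $d\to\infty$, show that $e(u)\le3\kappa$. We may therefore assume that $\kappa$ is small. Put
$$w(t)=P(u\le t<u'),\qquad a(t)=\mathbb E[u;\,u\le t],\qquad b(t)=\mathbb E[1-u;\,u>t].$$
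Here $a(t)$ is the mass of class 1 at or below level $t$, and $b(t)$ is the mass of class 0 above it. Proposition 1 gives $2\int_0^1w=J(u)\le\epsilon$.

Let $r=12\kappa$. For $r\le t\le1-r$, both $a(t)$ and $b(t)$ are at most $\mathbb E[u(1-u)]/r\le1/4$.

By (2), the pairs counted by $w(t)$ with $y=1$ have mass at most $t\,w(t)$. Those with $y'=0$ have mass at most $(1-t)w(t)$. Applying (A3) in each class gives
$$w(t)\ge\phi\max\Big\{\frac{a(t)}t,\frac{b(t)}{1-t}\Big\}.$$

Put $\theta=2/\ln\frac1{2\sqrt r}$. Bound the maximum below by a convex combination, with weights $(\theta,1-\theta)$ for $t<1/2$ and $(1-\theta,\theta)$ for $t>1/2$. Integration gives $\kappa/2\ge\mathbb EG(u)$, where $G(u)=G(1-u)$ and, for $u\le1/2$,
$$G(u)=\theta u\ln\frac1{2\max(u,r)}+(1-\theta)\Big[u\ln(2-2r)+(1-u)\ln_+\frac{1-r}{1-u}\Big].$$

If $u\le\sqrt r$, the first term is at least $2u$. If $u>\sqrt r$, use the concavity bound $(1-u)\ln\frac1{1-u}\ge u\ln2$ on $[0,\frac12]$. The bracket is then at least
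$$2u\ln2-2r\ge u(2\ln2-2\sqrt r).$$
Hence $\kappa/2\ge(1-O(\theta))\,2\ln2\cdot e(u)$, as required.

*Part 3, lower bound.* We may assume that $\phi$ is small. Let $k$ be the largest even integer at most $(12\phi)^{-1/2}$, and let $0<\beta\le\kappa$ be chosen below.

The views are the levels $u\in\{0,1/k,\dots,1\}$. Give mass $2\beta$ to level $1/2$ and mass $\beta/k^2$ to each other interior level. Split the rest equally between $0$ and $1$.

For $1/2\le t<1$, give each orientation of the edge $\{t,t+1/k\}$ probability $\phi\beta(1+1/k)/t$. Reflect these edges about $1/2$, and put the remaining mass on the diagonal. Every edge has weight at most $3\phi\beta$, so each level is paired with itself at least half the time.

Use the canonical labelling and take $g=u$. The classes are balanced, and the margin is $4\operatorname{Var}u\ge1-3\beta\ge\gamma$.

Within class 1, the edge $\{t,t+1/k\}$ keeps a fraction $t$ of its weight.

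- For $t\ge1/2$, it keeps $\phi\beta(1+1/k)$. The class has mass at most $\beta(1+1/k)$ on levels up to $t$.
- For $1/k\le t<1/2$, it keeps at least $\phi\beta/k$. The class has mass at most $\beta/k$ on levels up to $t$.

Take a nonempty proper subset of class 1. After complementing, we may assume it omits level 1. The edge above its highest level then verifies (A3). Class 0 is symmetric, and Proposition 5 extends (A3) to all $s$.

Finally, $J(y)=J(u)=4\phi\beta(\ln2+O(1/k))$. Choose $\beta$ so that this equals $\epsilon$. Then
$$e(u)\ge\beta\ge(1-O(\sqrt\phi))\frac{\kappa}{4\ln2}.\qquad∎$$

### 5.4 Discussion

**How Does the Quadratic Energy Compare?** Take $\mathcal X=\mathbb Z_n\times\{\pm1\}$ with the uniform law, and let $y$ be the second coordinate. A pair changes class with probability $\epsilon=n^{-3/2}$, and otherwise moves one step along the cycle. Let $g=y\,s(i)$, where $s=-1$ on an arc of length $n/4$ and $s=1$ elsewhere.

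Theorem 3, with $\phi=1/n$ and $\gamma=1/2$, gives error $O(n^{-1/2})$.

The unconstrained minimiser of $\|u-g\|^2+\mu\,\mathbb E(u-u')^2$ is $u=y\,h(i)$, where
$$(1+4\mu\epsilon)h+2\mu(1-\epsilon)(I-A)h=s$$
and $A$ averages over the two neighbours. Thus $h$ is a positive multiple of the average of $s$ over a random walk of mean length at most $1/(2\epsilon)$. The root mean square displacement of this walk is $O(n^{3/4})$. So $h$ has the sign of $s$ outside a vanishing fraction of the cycle, and the error of $\operatorname{sign}u$ tends to $1/4$, uniformly in $\mu$.

**Pseudo-Labelling vs Consistency Regularisation.** Consider the hard instance built from the two-level trap with $\gamma\le1/2$. Each decoy disagrees on a pair with probability at least $3/8$, while $y$ does so with probability at most $1/8$. Minimising disagreement over $\mathcal F$ on $O(d)$ pairs therefore finds $y$ with high probability, using no labels.

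By (3), pseudo-labelling with $d/4$ labels and work $2^{d/10}$ still has error at least $(1-\gamma)/2-o(1)$. Exact minimisation of a pairwise loss is thus exponentially more powerful than exact minimisation of per-view losses.

## 6 Conclusion

In the black-box model, confirmation bias has an exact description. Pseudo-labelling can always get arbitrarily close to satisfying the trap condition, and every trap can be made impossible to leave efficiently. The 1-Laplacian energy decides which predictors can be traps, which explains its optimality.

The positive results assume exact supervised minimisation and a class containing the truth. The lower bounds use constructed classes, so they do not exclude gains from the structure of a particular architecture or from direct access to raw inputs. The constant in Theorem 1 comes from compactness and is not explicit, whereas the 1-Laplacian schemes have polynomial work.
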